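# Uniform-Distribution Learners Do Not Lift to Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanc, Lange, Strassle, and Tan showed that a PAC learner for a restriction-closed family of distributions lifts to every distribution with a shallow decomposition into members of that family. We ask whether lifting can reach the simplest target with no such decomposition: does learning under the uniform distribution on every subcube imply learning under product distributions?

Under a sparse LPN assumption, the answer is no, and the gap is essentially the largest possible. We construct a class of polynomial-size circuits that is learnable in $\mathrm{poly}(n/\varepsilon)$ time on every subcube, with polynomial advice, and yet takes $2^{\Omega(n)}$ time to learn even weakly under the $0.49$-biased distribution. More generally, hardness can be placed at any one bounded product distribution while every product distribution far from it remains easy. It follows that subexponential lifting between bounded product distributions is possible only when rejection sampling already achieves it. It also follows that smoothed learning can be exponentially easier than uniform-distribution learning.

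The obstruction is purely computational. We show unconditionally that sample complexity does lift with polynomial overhead, and that running time does too if the lifted learner may make nonadaptive queries.

## 1 Introduction

**Uniform and product distributions.** Distribution-specific learning usually treats the uniform distribution as a stand-in for all product distributions. An algorithm is designed for unbiased bits and is later adapted to biased ones, as Furst, Jackson, and Smith [FJS91] did for constant-depth circuits. When the biases are bounded away from $0$ and $1$, such adaptations are largely routine. This suggests that a general theorem might be responsible.

### 1.1 Prior work of [BLST25]

**Distributional lifting.** Blanc, Lange, Strassle, and Tan [BLST25], following [BLMT23], provide the language for such a theorem. They start with a base learner that succeeds under every member of a family $\mathcal D$ closed under restrictions. If a depth-$d$ decision tree splits a target distribution into members of $\mathcal D$, they lift the learner to that target with overhead $n^{O(d)}$. Their lifter applies to every concept class and uses only random examples.

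The smallest natural base family consists of the uniform distributions on subcubes. With this family, their theorem gives nothing for a biased product distribution, whose decomposition has depth $n$. They point this out, and they also remark on how readily individual analyses carry over to product distributions.

### 1.2 The question

Either there is a better lifter that accounts for these individual successes, or the successes depend on the particular algorithms.

> *Suppose a class is efficiently learnable under the uniform distribution on every subcube. Must it be efficiently learnable under the $0.49$-biased distribution?*

There is a reason to expect a positive answer. If each coordinate is fixed to $0$ with probability $0.02$, a uniform point of the resulting subcube is exactly $0.49$-biased. The target is therefore an average of distributions under which the class is easy.

## 2 This work

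Write $\mu_q$ for the product distribution on $\{0,1\}^n$ with means $q\in[0,1]^n$, and let $\Delta(p,q)=\sum_i(p_i-q_i)^2$. Call $p$ *$\alpha$-bounded* if $p\in[\alpha,1-\alpha]^n$. Our main result shows that hardness can be confined to a small neighborhood of any such $p$.

> **Theorem 1** (Informal; see Theorem 9). Assume that sparse LPN is hard (Assumption 6), and fix $\alpha,\delta>0$. For every $\alpha$-bounded $p$, there is a class $\mathcal C$ of polynomial-size circuits with the following properties.
>
> 1. A single algorithm with polynomial advice learns $\mathcal C$ in $\mathrm{poly}(n/\varepsilon)$ time under every $\mu_q$ with $q\in[0,1]^n$ and $\Delta(p,q)\ge\delta n$.
> 2. Under $\mu_p$, even weakly learning $\mathcal C$ takes $2^{\Omega(n)}$ time, with or without advice.

Memorization takes $2^{O(n)}$ time, so the lower bound is optimal up to the constant in the exponent. Subcubes correspond to $q\in\{0,\frac12,1\}^n$, and each of these is at distance at least $10^{-4}n$ from $(0.49,\dots,0.49)$. This answers the question.

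**Corollary 2.** *Under Assumption 6, there is a class that is learnable in polynomial time, with advice, on every subcube, and that takes $2^{\Omega(n)}$ time under the $0.49$-biased distribution. The same holds for every constant bias other than $0,\frac12,1$.*

This rules out more than blackbox lifters. The lower bound holds against algorithms that know the class, the target distribution, and the code and advice of the base learner.

**A dichotomy for lifting.** Rejection sampling turns examples from $\mu_p$ into examples from a nearby $\mu_q$. On the exponential scale, no lifter reaches further.

**Corollary 3.** *Let $p$ be $\alpha$-bounded and let $\mathcal Q$ be a set of $\alpha$-bounded vectors. Let $\mathcal D$ consist of all restrictions of the distributions $\mu_q$ with $q\in\mathcal Q$, and put $\Delta=\inf_{q\in\mathcal Q}\Delta(p,q)$.*

1. *Every polynomial-time learner for $\mathcal D$ lifts to $\mu_p$ in time $2^{O(\Delta)}\mathrm{poly}(n/\varepsilon)$. This is subexponential in $n$ if $\Delta=o(n)$.*
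2. *If $\Delta=\Omega(n)$, then under Assumption 6 some polynomial-time learner for $\mathcal D$, with advice, cannot be lifted to $\mu_p$ in time $2^{o(n)}$.*

**Smoothed learning.** Kalai, Samorodnitsky, and Teng [KST09] showed that decision trees and DNF formulas become learnable in polynomial time once each mean is perturbed by an independent uniform amount in $[-\sigma,\sigma]$. These classes already have quasipolynomial-time learners under the uniform distribution [EH89, Ver90]. Taking $p=(\frac12,\dots,\frac12)$ shows that smoothing can gain much more.

**Corollary 4.** *Under Assumption 6, for every constant $\sigma>0$ there is a class that is learnable in polynomial time, with advice, under $\sigma$-smoothed product distributions, and that takes $2^{\Omega(n)}$ time under the uniform distribution.*

**What does lift.** The separation disappears if we count only samples, or if we allow queries.

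> **Theorem 5.** Fix $\alpha>0$, and let $p$ and $q$ be known $\alpha$-bounded vectors. Suppose $A$ learns $\mathcal C$ under every restriction of $\mu_q$ from $\mathrm{poly}(n/\varepsilon)$ random examples.
>
> 1. $\mathcal C$ is learnable under $\mu_p$ from $\mathrm{poly}(n/\varepsilon)$ random examples.
> 2. If $A$ runs in polynomial time, then $\mathcal C$ is learnable under $\mu_p$ in polynomial time with nonadaptive membership queries.

**Scope of the lower bound.** Some complexity assumption is needed, since polynomial-size circuits are efficiently learnable under every distribution if $\mathsf{NP}\subseteq\mathsf{BPP}$. The exponential bound uses sparse LPN with growing sparsity. Constant sparsity and one-way functions already suffice to rule out polynomial overhead (Remark 16). The learner's advice is a randomly sampled public string that is part of the definition of the class. It does not depend on $q$, $\varepsilon$, or the target function.

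### 2.1 Other related work

**Changing the distribution.** Binnendyk et al. [BCKRS22], extending [FJS91], transfer uniform-distribution query learners to distributions with invertible samplers. They need the class to be closed under composition with the sampler, whereas Theorem 5 needs only a learner for restrictions. The grid argument behind Theorem 5 is reminiscent of the analysis of synthesizers by Naor and Reingold [NR99].

**Separations between distributions.** Besides [KST09], the closest work shows that biased inputs make juntas easier to learn [HRBRP09, CMM25]. For juntas of logarithmic size, the possible gain is again at most quasipolynomial. We know of no earlier exponential separation from a restriction-closed family of product distributions to a bounded product distribution. Blanc et al. [BKLST25] separate learning under samplable distributions from distribution-free learning by hiding a shattered set from the easy distributions. Theorem 5 shows that no statistical separation of that kind exists in our setting.

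**Ideas we borrow.** Low-noise sparse LPN is broken by Gaussian elimination if many equations involve only a small set of variables. This attack appears in [DJ24], and related algorithms appear in [CSZ25]. We arrange for every base distribution to supply such equations. Building a concept that reveals its own pseudorandom key to a favored learner is also a familiar device [ELSW07, Fel09].

## 3 Technical Overview

We describe the case $p=(0.49,\dots,0.49)$, with subcubes as the base family.

### 3.1 A natural attempt and why it fails

The uniform distribution and $\mu_p$ are concentrated on different Hamming weights. We could make $f$ pseudorandom on inputs of weight near $0.49n$ and have it reveal its key on all other inputs. This separates $\mu_p$ from the uniform distribution on the full cube.

It does not survive restrictions. Since $\mu_p$ is an average of subcubes, a set that is rare under $\mu_p$ is also rare under most of those subcubes. A single example from a random such subcube is distributed exactly as an example from $\mu_p$. The learner's advantage must therefore come from relations among its examples, each of which carries just one label bit.

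### 3.2 Our construction

What distinguishes these subcubes from $\mu_p$ is entropy. They have $0.98$ bits per coordinate, whereas $\mu_p$ has about $0.9997$. Split the input into blocks of $b=O(\log n)$ bits. Under $\mu_p$ a block has about $M=2^{0.9997b}$ typical values, while under one of these subcubes it takes only about $2^{0.98b}$ values.

We let each typical block value select one of $M$ secret bits, and we ignore atypical blocks. The label is the parity of the selected bits, plus pseudorandom noise of rate $2^{-0.99b}$.

- Under $\mu_p$, the examples are sparse LPN equations in $M$ unknowns. Any $M$ of them contain many errors.
- Under a subcube, the equations involve only about $2^{0.98b}$ unknowns. The learner can collect enough of them before it meets a single error.

A constant gap in entropy thus becomes a polynomial gap in dimension, and the noise turns this into an exponential gap in time. For a general $\mu_q$ far from $\mu_p$, almost every block value is much likelier under $\mu_q$ than under $\mu_p$. Such a value is either atypical for $\mu_p$, and so ignored, or is one of a few values that are heavy under $\mu_q$.

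### 3.3 Extension to arbitrary accuracy

So far the learner cannot predict the noise, so its error is stuck at a fixed inverse polynomial. Encrypting the noise key inside the same equations would make the security proof circular.

We instead split the domain into levels of rapidly decreasing mass and increasing block length. Level $j$ has its own key, and its equations encrypt the keys of all earlier levels. A learner that wants error $\varepsilon$ decodes the first level of mass below $\varepsilon$, which it can afford to do, and then evaluates all earlier levels exactly. The hardness proof removes the levels from last to first.

## 4 Discussion and Future Work

Decomposition depth measures the statistical and computational costs of lifting very differently. For product distributions it greatly overstates the number of samples needed. In the standard PAC model, however, the exponential running time it suggests can be real.

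Our base learner uses Gaussian elimination and is not noise tolerant. Can a learner that tolerates a constant rate of noise be exponentially hard to lift? We also follow [BLST25] in closing the *distributions* under restrictions, so that the learner sees the fixed bits. We do not treat the stronger hypothesis that the learner handles restricted *functions* without being shown the restriction. Finally, we leave open whether the bound $2^{O(\Delta)}$ in Corollary 3 is tight for $\log n\ll\Delta\ll n$, and whether the advice can be removed.

## 5 Preliminaries

**Notation.** Logarithms are base $2$, $H$ is binary entropy, and labels lie in $\mathbb F_2$. A restriction of $\mu_q$ is obtained by replacing some entries of $q$ with $0$ or $1$. We take $n$ to be sufficiently large throughout.

**Learning.** As in [BLST25], an algorithm learns $\mathcal C$ under $D$ if, given $\varepsilon$ and examples $(x,f(x))$ with $x\sim D$ and $f\in\mathcal C$, it returns a hypothesis of expected error at most $\varepsilon$. Its running time includes the time to evaluate the hypothesis.

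**Sparse LPN.** The problem $\mathrm{LPN}(M,k,\eta)$ has a uniform secret $s\in\mathbb F_2^M$. Each sample is
$$(i_1,\dots,i_k,\ s_{i_1}+\dots+s_{i_k}+e),$$
where the indices are independent and uniform in $[M]$ and $e\sim\mathrm{Ber}(\eta)$. The problem is *$T$-hard* if every circuit of size $T$ has advantage at most $1/T$ in distinguishing such samples from samples whose last bit is uniform.

**Assumption 6.** *For every $\theta>0$ there is a $c\in(0,1)$ such that $\mathrm{LPN}(M,k,\eta)$ is $M^{ck}$-hard for all large $M$, all $3\le k\le M^c$, and all $\eta\in[M^{-1+\theta},\frac12]$.*

Sparse LPN goes back to Alekhnovich [Ale03] and is widely used with inverse-polynomial noise [ABW10, DJ24]. Assumption 6 is a quantitative form, asserting that the $M^{\Omega(k)}$ cost of known attacks is necessary. See [BBTV25] for this scaling and [DJ24, CSZ25] for attacks at low noise. Our noise rates are too low for the reduction from dense LPN in [BBTV25] to apply.

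**Pseudorandom functions.** A keyed function is *$T$-secure* if oracle circuits of size $T$ distinguish it from a random function with advantage at most $1/T$. Apply Assumption 6 with $k=\lfloor M^c\rfloor$ and $\eta=1/8$. Given $20M$ samples, it is hard to find a secret that agrees with three quarters of them, since uniform labels admit such a secret only with probability $2^{-\Omega(M)}$. This gives a subexponentially secure one-way function. By [HILL99, GGM86], there is then a $2^n$-secure polynomial-time function
$$F_\kappa:\{0,1\}^{2n+1}\to\{0,1\}^n$$
with key length $\lambda=\mathrm{poly}(n)$.

**Fact 7** ([Hoe63]). *Let $Z$ be a sum of $b$ variables in $[0,w]$ that are independent, or are drawn without replacement from a finite population. Then $\Pr[|Z-\mathbb EZ|\ge D]\le2\exp(-2D^2/(bw^2))$.*

**Fact 8** ([BR94]). *Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent variables in $[0,1]$. Then*
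$$\Pr[|Z-\mathbb EZ|\ge D]\le8\left(\frac{t\,\mathbb EZ+t^2}{D^2}\right)^{t/2}.$$
*In particular, this probability is at most $8\cdot2^{-t}$ if $D\ge\max\{\mathbb EZ/2,12t\}$.*

## 6 The concept class and its analysis

**Theorem 9.** *Suppose Assumption 6 holds, and fix rationals $\alpha\in(0,\frac12]$ and $\delta\in(0,1]$. There is a $\gamma>0$ such that, for all large $n$ and every $\alpha$-bounded $p$, there are a class $\mathcal C=\{f_\kappa:\kappa\in\{0,1\}^{\mathrm{poly}(n)}\}$ and an advice string of length $\mathrm{poly}(n)$ with the following properties.*

1. *Given the advice, $f_\kappa(x)$ can be computed from $\kappa$ and $x$ in polynomial time.*
2. *Given the advice, one algorithm learns $\mathcal C$ in $\mathrm{poly}(n/\varepsilon)$ time under every $\mu_q$ with $\Delta(p,q)\ge\delta n$. It is not given $q$.*
3. *For uniform $\kappa$, every circuit of size $2^{\gamma n}$ has advantage at most $2^{-\gamma n}$ in distinguishing examples $(x,f_\kappa(x))$ with $x\sim\mu_p$ from examples with independent uniform labels.*

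Item 3 implies hardness of weak learning: a learner with expected error $\frac12-\beta$, tested on one further example, is a distinguisher with advantage $\beta$.

We define the class in Section 6.1, prove item 3 in Section 6.2, and prove item 2 in Sections 6.3 and 6.4.

### 6.1 Definition of the class

Let $\Gamma$ be the set of vectors in $[0,1]^n$ whose entries are multiples of $2^{-n^2}$. We assume that $p\in\Gamma$. Rounding $p$ toward $\frac12$ moves the law of $2^n$ examples by at most $n2^{n-n^2}$ in total variation. It also changes each $\Delta(p,q)$ by less than $1$, and our learner has room for this.

**Parameters.** Set
$$\bar H=\frac1n\sum_iH(p_i)\in[2\alpha,1],\qquad \theta=\frac{\min\{\alpha,\delta\}}{160},\qquad K=\left\lceil\frac{4\log^2(1/\alpha)}{\theta^2}\right\rceil,$$
and let $c$ be given by Assumption 6 for this $\theta$. Put $\Lambda=n\lambda$ and $t=2(\Lambda+n^4)$. Let $P$ be the least power of two with $P\ge n^4$, and let $Q_0$ be the least power of two with $Q_0\ge\max\{100t,n^{1/c}\}$. The parameters of *level* $j$ are
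$$Q_j=Q_0^{2^j},\qquad b_j=K\log Q_j,\qquad k_j=\left\lfloor\frac n{2b_j}\right\rfloor,$$
$$M_j=2^{\lfloor(\bar H-2\theta)b_j\rfloor},\qquad \eta_j=2^{-\lfloor(\bar H-10\theta)b_j\rfloor}.$$
We use levels $0,\dots,J$, where $J$ is the largest index with $b_J\le n/6$. Thus $1\le J<n$.

We drop the subscript $j$ when the level is clear. We will often use that $2^{\theta b}=Q^{\theta K}\ge Q^{100}$. Since $M\ge2^{\alpha b}\ge Q$ and $k\ge n/(4b)$, every level satisfies
$$3\le k\le M^c,\qquad M^{-1+\theta}\le\eta\le\tfrac12,\qquad M^{ck}\ge2^{c\alpha n/4}.\tag{1}$$

**Blocks.** At each level, an ordering $\pi$ of the coordinates splits them into $L=\lfloor n/b\rfloor\ge2k$ consecutive *blocks* of size $b$, followed by a shorter remainder. Call $\pi$ *fair* to $v\in[0,1]^n$ if, for every block at every level, the average of $v$ on the block is within $\theta/2$ of its overall average.

**Claim 10.** *There is a list of $P$ orderings, each fair to $(H(p_i))_i$, such that for every $q\in\Gamma$ some ordering in the list is fair to $((p_i-q_i)^2)_i$.*

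*Proof.* By Fact 7, a random ordering is unfair to a fixed vector with probability at most $2n^2e^{-\theta^2b_0/2}\le1/4$. Draw $P$ independent orderings conditioned on being fair to $(H(p_i))_i$. Each is unfair to any other fixed vector with probability at most $1/3$. The list therefore fails with probability at most $|\Gamma|3^{-P}\le2^{-n}$. ∎

Fix such a list. From now on, $\pi$ denotes an entry of it.

**Indices.** Let $B$ be a block, and let $\mu_B$ be the marginal of $\mu_p$ on $B$. Partition $[0,1)$ into consecutive half-open intervals $I_y$ of length $\mu_B(y)$, one for each $y\in\{0,1\}^B$ in lexicographic order. Define
$$\phi_B(y)=\begin{cases}i&\text{if }I_y\subseteq\left[\frac{i-1}M,\frac iM\right)\text{ and }\mu_B(y)\ge2^{-(\bar H+\theta)b},\\ \bot&\text{if no }i\in[M]\text{ qualifies.}\end{cases}$$
As in arithmetic coding, we can compute $I_y$ from $y$, and recover $y$ from any point of $I_y$, in polynomial time.

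Call $B$ *live* in $x$ if $\phi_B(x_B)\ne\bot$. Let $a_{j,\pi}(x)\in\mathbb F_2^{M_j}$ be the sum of the unit vectors with indices $\phi_B(x_B)$, taken over the first $k_j$ live blocks. If fewer blocks are live, take all of them.

**Lemma 11** (Indices under the two distributions). *Fix a level and an ordering $\pi$.*

1. *Under $\mu_p$, each block is live with probability at least $1-1/Q$.*
2. *Let $q\in\Gamma$ satisfy $\Delta(p,q)\ge\delta n/2$, and suppose $\pi$ is fair to $((p_i-q_i)^2)_i$. There is a set $R\subseteq[M]$, computable in time $2^{O(b)}$, such that*
$$|R|\le n2^{(\bar H-19\theta)b}\qquad\text{and}\qquad\Pr_{x\sim\mu_q}\big[\exists B:\phi_B(x_B)\notin R\cup\{\bot\}\big]\le n2^{-10\theta b}.$$

*Proof.* For item 1, let $y\sim\mu_B$. The variable $-\log\mu_B(y)$ is a sum of $b$ independent terms in $[0,\log(1/\alpha)]$, and by fairness its mean is within $\theta b/2$ of $\bar Hb$. By Fact 7 and the choice of $K$,
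$$2^{-(\bar H+\theta)b}\le\mu_B(y)\le2^{-(\bar H-\theta)b}$$
except with probability $2/Q^2$. A string in this range maps to $\bot$ only if its interval straddles a multiple of $1/M$. There are at most $M$ such strings, and their total mass is at most $2^{-\theta b}$. The two failure probabilities sum to at most $1/Q$.

For item 2, let $\nu_B$ be the marginal of $\mu_q$ on $B$. Fairness gives $\sum_{i\in B}(p_i-q_i)^2\ge\delta b/4\ge40\theta b$. The standard inequality $\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\le\sqrt{1-(p_i-q_i)^2}$ then yields
$$\sum_y\sqrt{\mu_B(y)\nu_B(y)}\le\exp\Big(-\frac12\sum_{i\in B}(p_i-q_i)^2\Big)\le2^{-20\theta b}.$$
Call $y$ *boosted* if $\nu_B(y)\ge2^{20\theta b}\mu_B(y)$. Every other string satisfies $\nu_B(y)\le2^{10\theta b}\sqrt{\mu_B(y)\nu_B(y)}$, so these strings have total $\nu_B$-mass at most $2^{-10\theta b}$.

A boosted string with $\phi_B(y)\neq\bot$ has $\nu_B(y)\ge2^{-(\bar H-19\theta)b}$, so there are at most $2^{(\bar H-19\theta)b}$ of them. Let $R$ collect their indices over all blocks. ∎

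**The public hash.** Take a $4t$-wise independent hash function on $\{0,1\}^n$ with polynomial description length and evaluation time. From its value at $x$ we read four independent quantities:

- a level $j(x)\in\{0,\dots,J\}$, with $\Pr[j(x)\ge j]=1/Q_j$ for $1\le j\le J$;
- a uniform entry $\pi(x)$ of the list;
- a uniform vector $g(x)\in\mathbb F_2^\Lambda$;
- a uniform string $r(x)\in\{0,1\}^n$.

We will fix a hash function satisfying Lemma 14. The advice consists of $p$, the list, the hash function, and the numerical parameters. Block probabilities are multiples of $2^{-n^3}$, so polynomial precision suffices for all thresholds.

**The concepts.** A key is a tuple $\kappa=(\kappa_0,\dots,\kappa_J)$ of $\lambda$-bit strings. It determines the following objects, where inputs to $F$ are padded to the right length.

- The *table* $s_{j,\pi}\in\mathbb F_2^{M_j}$ has as its $i$th entry the first bit of $F_{\kappa_j}(0,\pi,i)$. Here $\pi$ is encoded by its position in the list.
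- The *noise* $e_j(x)$ is $1$ exactly when $F_{\kappa_j}(1,x)$ and $r(x)$ agree on their first $\log(1/\eta_j)$ bits.
- The *message* $z_j\in\mathbb F_2^\Lambda$ is $(\kappa_0,\dots,\kappa_{j-1})$ padded with zeros.

With $j=j(x)$ and $\pi=\pi(x)$, define
$$f_\kappa(x)=\langle s_{j,\pi},a_{j,\pi}(x)\rangle+\langle z_j,g(x)\rangle+e_j(x).\tag{2}$$
Evaluating (2) requires at most $k_j\le n$ table entries, which proves item 1 of Theorem 9.

### 6.2 Hardness under $\mu_p$

**Lemma 12** (Pseudorandomness). *Suppose $F$ is $T$-secure and every $\mathrm{LPN}(M_j,k_j,\eta_j)$ is $T$-hard. For any fixed hash function, a circuit of size $S\le\sqrt T/\mathrm{poly}(n)$ distinguishes examples labeled by a random $f_\kappa$ under $\mu_p$ from uniformly labeled examples with advantage at most*
$$\mathrm{poly}(n)\cdot\left(1/T+S^22^{-\Omega(n)}\right).$$

The proof needs a way to convert LPN samples into examples.

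**Claim 13.** *Fix $j$ and $\pi$. There is a polynomial-time procedure that uses at most $n$ samples of $\mathrm{LPN}(M,k,\eta)$ and outputs a pair $(x,\ell)$ with the following guarantee. For every secret $s$, the pair is within total variation distance $2^{-\Omega(n)}$ of*
$$\big(x,\ \langle s,a_{j,\pi}(x)\rangle+e\big),\qquad x\sim\mu_p,\quad e\sim\mathrm{Ber}(\eta)\text{ independent}.$$
*If the samples have uniform labels, the same holds with an independent uniform second component.*

*Proof.* Draw $x\sim\mu_p$, and abort if fewer than $k$ blocks are live. This requires at least $L/2$ blocks not to be live. By Lemma 11, it has probability at most $2^LQ^{-L/2}\le Q^{-L/4}\le2^{-n/(8K)}$. Otherwise let $B_1,\dots,B_k$ be the first $k$ live blocks.

Now run the following trial. Take a fresh sample $(i_1,\dots,i_k,\ell)$. For each $l\in[k]$, draw $u_l$ uniformly from $[\frac{i_l-1}M,\frac{i_l}M)$, and let $y_l\in\{0,1\}^{B_l}$ be the string whose interval contains $u_l$. The trial succeeds if $\phi_{B_l}(y_l)\ne\bot$ for all $l$, in which case $\phi_{B_l}(y_l)=i_l$. On the first success, overwrite each $x_{B_l}$ with $y_l$ and output $(x,\ell)$. Abort after $n$ failures.

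The $u_l$ are independent and uniform in $[0,1)$, so the $y_l$ are independent with $y_l\sim\mu_{B_l}$. A trial therefore succeeds with probability at least $1-k/Q\ge1/2$. Given success, the $y_l$ are still independent, and each is distributed as $\mu_{B_l}$ conditioned on being live. This is also the law of the overwritten values, given the set of live blocks and the rest of $x$. Overwriting thus preserves the law of $x$.

Finally, $a_{j,\pi}(x)$ is the sum of the unit vectors with indices $i_1,\dots,i_k$. The procedure never inspects $\ell$, so the noise bit, or the uniform label, stays independent of $x$. ∎

*Proof of Lemma 12.* For $-1\le j\le J$, let $\mathcal E_j$ be the experiment in which examples with $j(x)>j$ receive fresh uniform labels and all others are labeled by $f_\kappa$. We must compare $\mathcal E_J$ with $\mathcal E_{-1}$. We pass from $\mathcal E_j$ to $\mathcal E_{j-1}$ in three steps.

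First, $\kappa_j$ does not occur in $z_0,\dots,z_j$. So $\mathcal E_j$ uses $\kappa_j$ only through calls to $F_{\kappa_j}$, and we may replace that function with a random one at cost $1/T$. The tables $s_{j,\pi}$ are now independent and uniform, and the bits $e_j(x)$ for distinct $x$ are independent $\mathrm{Ber}(\eta_j)$ variables.

Second, give each example at level $j$ a fresh noise bit. This matters only if two examples coincide, which has probability at most $S^2(1-\alpha)^n$.

Third, for one $\pi$ at a time, replace the labels of examples with $(j(x),\pi(x))=(j,\pi)$ by uniform bits. To reduce such a step to LPN, generate every example $(x,\ell)$ using Claim 13. If $(j(x),\pi(x))=(j,\pi)$, give it the label $\ell+\langle z_j,g(x)\rangle$. Otherwise discard $\ell$ and simulate the label directly, sampling the earlier keys ourselves and the other tables lazily. Up to total variation distance $S2^{-\Omega(n)}$, LPN samples produce the experiment before the step and uniform samples produce the experiment after it.

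There are $\mathrm{poly}(n)$ steps in total, and each reduction has size $S^2\mathrm{poly}(n)\le T$. ∎

By (1) and Assumption 6, Lemma 12 applies with $T=2^{c\alpha n/4}$. Taking $\gamma$ small enough proves item 3 of Theorem 9.

### 6.3 The equations determine the message

Fix $q\in\Gamma$ with $\Delta(p,q)\ge\delta n/2$, and fix a level $j\ge1$. Let $\nu=\mu_q$. Let $\pi$ be the first ordering that is fair to $((p_i-q_i)^2)_i$, let $R$ be given by Lemma 11, and write $a=a_{j,\pi}$.

Put $\tau=2^{-6b}$, and call $x$ *light* if $\nu(x)\le4\tau$. The learner will take its equations from the set
$$G=\{x:\ x\text{ is light},\ (j(x),\pi(x))=(j,\pi),\ \mathrm{supp}\,a(x)\subseteq R\}.$$

**Lemma 14** (A good hash function). *With probability at least $1-2^{-n}$ over the hash function, the following hold for all such $q$ and $j$.*

1. *$\nu\{x\text{ light}:j(x)\ge j\}\le2/Q$.*
2. *For every $\kappa_j$, $\ \nu\{x\text{ light}:e_j(x)=1\}\le2\eta$.*
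3. *If $\nu\{x:\nu(x)\le\tau\}\ge1/Q$, then for every $s\in\mathbb F_2^M$ and every nonzero $z\in\mathbb F_2^\Lambda$,*
$$\nu\{x\in G:\langle s,a(x)\rangle+\langle z,g(x)\rangle=1\}\ge Q^{-11}.$$

In item 3 there are too many vectors $s$ for a union bound with limited independence. We handle all of them at once by finding many small sets on which $a$ sums to zero.

**Claim 15.** *Suppose $\nu\{x:\nu(x)\le\tau\}\ge1/Q$. Then there are $W\ge2^{2b}/5$ disjoint four-point sets, not depending on the hash function, on each of which $a$ sums to zero. Every point $x$ in these sets is light, satisfies $\mathrm{supp}\,a(x)\subseteq R$, and has mass at least $Q^{-2}/(20W)$.*

*Proof.* Call the blocks and the remainder *pieces*. Start with the points of mass at most $\tau$, and discard each $x$ for which one of the following holds:

- $\nu(x)<2^{-2n}$;
- the value of some piece has marginal probability less than $2^{-2b}$;
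- some live block has its index outside $R$.

The discarded mass is at most $2^{-n}+n2^{-b}+n2^{-10\theta b}\le1/(2Q)$, so mass at least $1/(2Q)$ remains.

Cut each remaining $x$ into a prefix $x'$ and a suffix $x''$, immediately after the first piece at which the probability of the prefix is at most $2^{-2b}$. Then $\nu(x')\ge2^{-4b}$, and hence $\nu(x'')\le2^{-2b}$. Record the position of the cut, the number of live blocks in $x'$, and the integers $\lfloor-\log\nu(x')\rfloor$ and $\lfloor-\log\nu(x'')\rfloor$. There are at most $n(n+1)(2n+1)^2\le Q/2$ possible records, so some record accounts for mass at least $Q^{-2}$.

Let $X$ be the set of all prefixes that match this record and have all their live indices in $R$. Define the set $Y$ of suffixes in the same way. Then $\nu(X\times Y)\ge Q^{-2}$. The points of $X\times Y$ have masses within a factor $4$ of each other, and one of them has mass at most $\tau$. So all of them are light, and each has mass at least $Q^{-2}/(4|X||Y|)$. Every element of $X$ or $Y$ has probability at most $2^{-2b}$, which gives $|X|,|Y|\ge2^{2b}Q^{-2}\ge2^b$.

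All prefixes in $X$ have the same number of live blocks. On $X\times Y$, the blocks of $x''$ that contribute to $a$ therefore do not depend on $x'$. So there are functions $a'$ and $a''$ with $a(x',x'')=a'(x')+a''(x'')$, and $a$ sums to zero on every $2\times2$ subrectangle. Pairing up the elements of $X$, and likewise those of $Y$, gives $W=\lfloor|X|/2\rfloor\lfloor|Y|/2\rfloor\ge|X||Y|/5$ disjoint subrectangles. ∎

*Proof of Lemma 14.* Fix $q$ and $j$. For item 1, apply Fact 8 to the sum over light $x$ of $\frac{\nu(x)}{4\tau}\mathbf 1[j(x)\ge j]$. Its mean is at most $D=1/(4\tau Q)$, and $D\ge Q\ge12t$. So item 1 fails with probability at most $8\cdot2^{-t}$.

For item 2, fix $\kappa_j$. Because of the strings $r(x)$, the bits $e_j(x)$ are $t$-wise independent with mean $\eta$. The same argument applies with $D=\eta/(4\tau)\ge Q$.

For item 3, fix $z\ne0$. Call a set from Claim 15 *useful* if all four of its points have $(j(x),\pi(x))=(j,\pi)$ and the four bits $\langle z,g(x)\rangle$ sum to $1$. These events are $t$-wise independent, and each has probability at least $\frac12(2QP)^{-4}\ge Q^{-8}$. Since $WQ^{-8}/2\ge Q\ge12t$, Fact 8 shows that at least $WQ^{-8}/2$ sets are useful, except with probability $8\cdot2^{-t}$.

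For every $s$, the four values of $\langle s,a(x)\rangle+\langle z,g(x)\rangle$ on a useful set sum to $1$, so at least one of them equals $1$. The mass in item 3 is therefore at least
$$\frac{WQ^{-8}}2\cdot\frac{Q^{-2}}{20W}\ge Q^{-11}.$$

A union bound over $q$, $j$, $\kappa_j$, and $z$ gives total failure probability at most $|\Gamma|\,J\,(1+2^\lambda+2^\Lambda)\cdot8\cdot2^{-t}\le2^{-n}$. ∎

### 6.4 The learner

We first give a procedure that is told $q$. It uses the notation of Section 6.3.

> **LevelLearn**$(q,j)$
>
> **Memorization phase.** Draw and store $Q/\tau$ examples.
>
> **Decoding phase.** Compute $\pi$ and $R$. Draw $m=Q^{12}(|R|+\Lambda)$ examples, and keep those with $x\in G$. By Gaussian elimination, find $s$ supported on $R$ and $z\in\mathbb F_2^\Lambda$ such that every kept example $(x,\ell)$ satisfies $\langle s,a(x)\rangle+\langle z,g(x)\rangle=\ell$. If there is no solution, set $z=0$.
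>
> **Hypothesis.** On input $x$, return the stored label if there is one. Otherwise, if $j(x)<j$, evaluate (2) using the keys listed in $z$. Otherwise return $0$.

*Proof of item 2 of Theorem 9.* We first show that LevelLearn has expected error at most $5/Q$ under $\nu=\mu_q$, for every target $f_\kappa$.

A point of mass greater than $\tau$ goes unstored with probability at most $e^{-Q}$. Such points therefore contribute at most $1/Q$ to the expected error. If the remaining points have total mass less than $1/Q$, we are done. Assume otherwise, so that all three items of Lemma 14 apply.

By item 2 of that lemma, the probability that some kept example has $e_j(x)=1$ is at most
$$2\eta m\le4\cdot2^{-(\bar H-10\theta)b}\cdot Q^{13}2^{(\bar H-19\theta)b}=4Q^{13}2^{-9\theta b}\le1/Q.$$
If no kept example is noisy, then $z_j$ and the restriction of $s_{j,\pi}$ to $R$ solve the system. Any solution with $z\ne z_j$ differs from this one by a pair $(s',z')$, with $z'\ne0$, that solves the homogeneous system. By item 3, such a pair exists with probability at most
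$$2^{|R|+\Lambda}\exp(-mQ^{-11})=(2e^{-Q})^{|R|+\Lambda}\le1/Q.$$
So $z=z_j$ except with probability $2/Q$. In that case the hypothesis is correct whenever $j(x)<j$, and by item 1 its errors on light points have mass at most $2/Q$. The total expected error is at most $5/Q$.

**Unknown $q$.** Now let $q$ be any vector with $\Delta(p,q)\ge\delta n-1$. Compute the empirical mean $\hat q\in\Gamma$ of $2^{16b}$ examples. If $\Delta(p,\hat q)\ge\delta n/2$, run LevelLearn$(\hat q,j)$ on fresh examples. Otherwise return the zero hypothesis.

We have $\mathbb E\|\hat q-q\|_1\le n2^{-8b}$ and $\Delta(p,\hat q)\ge\Delta(p,q)-2\|\hat q-q\|_1$. So the second case has probability at most $n2^{-8b}$. LevelLearn draws fewer than $2^{7b}$ examples. These examples and a test point can be coupled to draws from $\mu_{\hat q}$, with failure probability at most $2^{7b}\|\hat q-q\|_1$. The expected error is thus at most
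$$5/Q+n2^{-8b}+n2^{-b}\le6/Q.$$

**Running time.** Choose the least $j\in\{1,\dots,J\}$ with $Q_j\ge6/\varepsilon$. Then $Q_j\le\max\{Q_1,(6/\varepsilon)^2\}$, and the running time is $2^{O(b_j)}=Q_j^{O(K)}=\mathrm{poly}(n/\varepsilon)$.

If there is no such $j$, then $b_J>n/12$ gives $2^n<Q_J^{12K}\le(6/\varepsilon)^{12K}$. In this case we memorize $\lceil2^n/\varepsilon\rceil$ examples, which leaves expected unseen mass at most $\varepsilon$. ∎

**Remark 16** (Constant sparsity). Suppose we assume only that one-way functions secure against polynomial-size circuits exist, and that Assumption 6 holds for each constant $k$ once $M$ is large enough in terms of $k$. Take $\lambda=n$, and replace each $k_j$ by $\min\{k_j,k^*\}$ for a constant $k^*\ge3$. The learner and its analysis are unchanged, so its running time is a polynomial whose degree does not depend on $k^*$. Since $M_j\ge n^{1/c}$, Lemma 12 applies with $T=n^{k^*}$. It gives a lower bound of $n^{k^*/2-O(1)}$ on the circuit size of any learner with error $1/4$. Hence no lifter has polynomial overhead.

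*Proof of Corollary 4.* Whatever the unperturbed means are, each perturbed mean independently satisfies $|q_i-\frac12|\ge\sigma/2$ with probability at least $1/2$. So for $p=(\frac12,\dots,\frac12)$, we have $\Delta(p,q)\ge\sigma^2n/16$ except with probability $2^{-\Omega(n)}$. Apply Theorem 9. ∎

## 7 Lifters that do exist

### 7.1 Lifting to nearby distributions

*Proof of Corollary 3.* For item 2, note that fixing a coordinate of $q$ to $0$ or $1$ leaves it at distance at least $\alpha$ from $p_i$. So every member of $\mathcal D$ is at distance at least $\alpha^2\Delta$ from $p$, and Theorem 9 applies.

For item 1, the lifter is given $p$ and some $q\in\mathcal Q$ with $\Delta(p,q)\le\Delta+1$. Let $\chi=\exp(2\Delta(p,q)/\alpha)$. Then
$$\sum_x\frac{\mu_p(x)^2}{\mu_q(x)}=\prod_i\left(1+\frac{(p_i-q_i)^2}{q_i(1-q_i)}\right)\le\chi,$$
and the same bound holds with $p$ and $q$ exchanged. By Cauchy–Schwarz, $\mu_p(E)\le\sqrt{\chi\mu_q(E)}$ for every set $E$. So expected error $\varepsilon^2/(4\chi)$ under $\mu_q$ implies expected error at most $\varepsilon/2$ under $\mu_p$.

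Let $m$ be the number of examples that the base learner needs for this accuracy, and let $C=2m\chi/\varepsilon$. Accept each example $x\sim\mu_p$ with probability $\min\{1,\mu_q(x)/(C\mu_p(x))\}$. By Markov's inequality, the points with $\mu_q(x)>C\mu_p(x)$ have $\mu_q$-mass at most $\varepsilon/(2m)$. An accepted example is therefore within total variation distance $\varepsilon/(2m)$ of $\mu_q$, and the acceptance probability is at least $1/(2C)$. Running the base learner on $m$ accepted examples gives expected error at most $\varepsilon$, in expected time $\mathrm{poly}(\chi n/\varepsilon)$. ∎

### 7.2 Lifting with queries or with unbounded time

*Proof of Theorem 5.* By flipping coordinates, assume that $p_i\le q_i$ for all $i$. Say that a vector $p'$ has *height at most $d$* if each $p'_i$ is either $0$ or in $[q_i^{d+1},q_i]$. Since $q_i\le1-\alpha$ and $p_i\ge\alpha$, the height of $p$ is bounded by a constant depending on $\alpha$.

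We build a nonadaptive query learner by induction on the height. At height $0$ the distribution is a restriction of $\mu_q$, so we sample points, query them, and run $A$.

Suppose $p$ has height at most $d\ge1$. Let $u,v,w\in\{0,1\}^n$ be independent and product distributed, with means
$$\bar u_i=p_i/q_i,\qquad\bar v_i=\max\{q_i,\bar u_i\},\qquad\bar w_i=q_i/\bar v_i.$$
Their coordinatewise AND, $u\wedge v\wedge w$, has law $\mu_p$. It also has two useful conditional laws.

- Given $u$, it is distributed as a restriction of $\mu_q$, since $\bar v_i\bar w_i=q_i$.
- Given $v$, it has a product distribution $D_v$ of height at most $d-1$, since $\bar u_i\bar w_i=\min\{p_i/q_i,q_i\}$.

Let $m$ be the sample complexity of $A$ at error $\varepsilon/2$. The learner draws independent copies $(v^1,w^1),\dots,(v^m,w^m)$ of $(v,w)$. For each $l$, it recursively learns a hypothesis $h_l$ with expected error at most $\varepsilon/(2m)$ under $D_{v^l}$.

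The final hypothesis acts as follows on input $x$. It samples $u$, coordinate by coordinate, from its conditional law given $u\wedge v\wedge w=x$. It forms the points $y^l=u\wedge v^l\wedge w^l$ and runs $A$ on the examples $(y^l,h_l(y^l))$. It then evaluates the resulting hypothesis at $x$. The coins for these steps are drawn once, during training, which does not affect the expected error.

Let $x\sim\mu_p$. Given $u$, the points $x,y^1,\dots,y^m$ are independent draws from one restriction of $\mu_q$. With the true labels $f(y^l)$, the prediction at $x$ would therefore be wrong with probability at most $\varepsilon/2$. Given $v^l$ and $h_l$, the point $y^l$ has law $D_{v^l}$, so $h_l(y^l)\ne f(y^l)$ with overall probability at most $\varepsilon/(2m)$. A union bound gives expected error at most $\varepsilon$.

The recursion has constant depth, so the learner makes $N=\mathrm{poly}(n/\varepsilon)$ queries, all determined by its coins. If $A$ runs in polynomial time, then so do the learner and its hypothesis, provided we halt any run of $A$ that exceeds its time bound. This proves item 2.

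For item 1, we use the cover-and-test argument of [BLST25]. Draw the coins, and list the $2^N$ hypotheses that arise from all possible answers to the queries. The best of them has expected error at most $\varepsilon$. With $O(N/\varepsilon^2)$ random examples, the expected maximum gap between empirical and true error over the list is at most $\varepsilon$. The empirically best hypothesis thus has expected error at most $3\varepsilon$, and rescaling $\varepsilon$ completes the proof. ∎
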